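# Regression for Dependently Left-Truncated and Right-Censored Data: Identification and Efficient Sieve Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric linear regression for left-truncated event times usually assumes that entry into the cohort is independent of the event time given the covariates. We remove this assumption. Selection may depend in an unspecified way on the event time, the entry time and all covariates but one. The remaining covariate is continuous. It may also affect selection, provided that its interaction with the event time is, on the log scale, a polynomial of known degree $m$ in that covariate. The error distribution is unspecified. Under conditions on the design, we show that the regression coefficients are identified if and only if the log density of the error is not a polynomial of degree at most $m+2$. For every $m$, this excludes normal errors and admits extreme value, logistic, $t$ and normal mixture errors. In the identified case, under smoothness conditions, a penalized sieve likelihood estimator is root-$n$ consistent, asymptotically normal and semiparametrically efficient. The results cover covariate-dependent right-censoring and, through a second likelihood, informative censoring.

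## 1 Introduction

Much of what is known about dementia in late life comes from cohorts, such as The 90+ Study (Corrada et al., 2010), that recruit disease-free volunteers at various ages. A person whose onset precedes recruitment never appears in such a cohort, so the age at onset is left-truncated. It is also right-censored when follow-up ends first.

The usual corrections assume that, given the covariates, entry says nothing about onset except that onset comes later. This is hard to defend for a disease with a long prodromal phase. People close to onset may decline to take part, or may seek out a study because they have noticed symptoms. These tendencies may vary with age, education and recruitment wave.

Let $Y^*$, $T$ and $C$ be the event, entry and censoring times after a known increasing transformation. We study the accelerated failure time model
$$
Y^*=X^\top\beta+e, \tag{1}
$$
where $\beta\in\mathbb R^d$. In the population, $e$ is independent of $X$ and has an unknown positive continuous density $\exp(g)$.

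Under independent truncation, rank estimators were developed by Bhattacharya et al. (1983) and Lai and Ying (1991), and the information bound by Lai and Ying (1992). Matthews and Nan (2025), whose article is the starting point of this one, propose an efficient sieve likelihood estimator that extends Ding and Nan (2011).

Existing corrections for dependent truncation specify the dependence. They use a copula family (Chaieb et al., 2006), a structural transformation (Chiou et al., 2019), or the entry time as a regressor (Emura and Wang, 2016), or they attribute it to measured covariates (Wang et al., 2022). More is known when selection depends on the response alone. It can then be left unspecified if the error law is parametric (Liang and Qin, 2000; Tang et al., 2003; Kouridakis et al., 2026), or if $\beta$ is wanted only up to scale (Chen et al., 2014). The closest work is Zhang et al. (2016), who study identification of additive noise models under such selection. The idea that non-normal noise can separate a regression from an unknown selection function is theirs, and it echoes Reiersøl (1950).

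We consider a much larger class of mechanisms. Write $X=(X_1,X_{-1})$ with $X_1$ continuous, and put $Z=(T,X_{-1})$. Fix an upper limit $\tau$ for the analysis and an integer $m\ge0$. We assume that, for $y<\tau$,
$$
\mathrm{pr}(\text{included},\,T\in dt\mid X=x,Y^*=y)=v(x_1,z)\,w(y,z)\exp\Big\{\sum_{j=1}^m x_1^j\,\omega_j(y,z)\Big\}\,dt, \tag{2}
$$
where $v,w,\omega_1,\dots,\omega_m$ are all unknown. No form is imposed for $y\ge\tau$. Three examples show the scope of (2).

* Independent truncation is the case $m=0$, $w=1(y>t)$.
* If entry and inclusion are independent of $X_1$ given $(Y^*,X_{-1})$, then (2) holds with $m=0$, however they depend on $Y^*$ and $X_{-1}$.
* Suppose that $T$ is a linear function of $(X,e)$ plus independent normal noise, and that a subject is included when $Y^*>T$. No covariate need be excluded from this mechanism, and (2) holds with $m=1$.

We determine exactly when $\beta$ is identified under (1) and (2), and we construct an estimator that attains the information bound. Both results concern the whole vector $\beta$, including its scale and the coefficients of covariates that interact freely with the event time in the selection. To our knowledge, no root-$n$ estimator was previously available in this model, even for $m=0$.

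## 2 Sieve Likelihood Approach

Among included subjects, the log density of $(X,T,Y^*)$ on its support in $\{y<\tau\}$ is $g(y-x^\top\beta)$ plus a function of the form
$$
\alpha(x_1,y,z)=\lambda(x_1,z)+\sum_{j=0}^m x_1^j\,\omega_j(y,z). \tag{3}
$$
The operator $\partial=\partial_{x_1}^{m+1}\partial_y$ annihilates (3) and leaves $(-\beta_1)^{m+1}g^{(m+2)}(y-x^\top\beta)$. Unless this function is constant, its level sets carry information about $\beta$.

We treat two settings. In each, $O$ is the observed record and the likelihood is conditional on a part $V$ of it. Write $\phi=(g,\alpha)$ and $\theta=(\beta,\phi)$, with $\alpha$ of the form (3). Appendix A derives both likelihoods.

**Setting I (dependent truncation, covariate-dependent censoring).** Here "included" means enrolled, and $w(y,z)>0$ exactly when $y>t$. Among enrolled subjects, $C\ge T$ is independent of $Y^*$ given $V=(X,T)$, and $\mathrm{pr}(Y^*\ge\tau\mid V)>0$. We observe $O=(Y,\Delta,X,T)$, where $Y=\min(Y^*,C,\tau)$ and $\Delta=1(Y^*\le C,\,Y^*<\tau)$. The log-likelihood is
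$$
\ell_\theta(O)=\Delta\{g(Y-X^\top\beta)+\alpha(X_1,Y,Z)\}+(1-\Delta)\log G_\theta(Y)-\log G_\theta(T), \tag{4}
$$
where
$$
G_\theta(s)=1+\int_s^\tau\exp\{g(y-X^\top\beta)+\alpha(X_1,y,Z)\}\,dy .
$$
The distribution of $(X,T,C)$ does not appear.

**Setting II (dependent truncation, informative censoring).** Here "included" means enrolled with an event observed before $\tau$, so that (2) describes entry and dropout together. We observe $O=(Y,X,T)$ with $Y=Y^*$. As in Tang et al. (2003), we condition on the response, taking $V=(Y,Z)$. With $\mathcal X_1$ denoting the known range of $X_1$,
$$
\ell_\theta(O)=g(Y-X^\top\beta)+\alpha(X_1,Y,Z)-\log\int_{\mathcal X_1}\exp\{g(Y-s\beta_1-X_{-1}^\top\beta_{-1})+\alpha(s,Y,Z)\}\,ds. \tag{5}
$$
The factor $w$ has cancelled. It need not be continuous, and its support need not be known.

Suppose that $k$ coordinates of $(X,T,Y^*)$ are continuous. The others are covariates with finitely many values, which define strata. In each stratum we define $\alpha$ on a compact box containing the support on $\{y<\tau\}$. We define $g$ on a compact interval $D$ whose interior contains $y-x^\top\beta$ for all points of these boxes and all $\beta$ in the parameter set $\mathcal B$. For integers $p$ and $r$, let
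$$
J(\phi)^2=\|g\|_{H^p}^2+\|\alpha\|_{H^r}^2 ,
$$
where $H^p$ and $H^r$ are $L_2$ Sobolev spaces and the second term is summed over strata.

A polynomial of degree at most $m+1$ in $y-x^\top\beta$ has the form (3), so it can be moved from $g$ to $\alpha$. We therefore require $g$ to be orthogonal to such polynomials on a fixed compact interval $D_0$. In Setting II we also require $\int_{\mathcal X_1}\alpha\,dx_1=0$. Neither constraint restricts the model. Let $\mathcal H$ be the linear space of pairs $\phi$ that satisfy these constraints and have $J(\phi)<\infty$.

Given a finite-dimensional spline subspace $\mathcal H_n\subset\mathcal H$ and independent, identically distributed records $O_1,\dots,O_n$, the estimator $(\hat\beta_n,\hat\phi_n)$ maximizes
$$
M_n(\theta)=\sum_{i=1}^n\ell_\theta(O_i)-\tfrac12J(\phi)^2
$$
over $\mathcal B\times\mathcal H_n$. A maximizer exists because $\ell_\theta$ grows at most linearly in $J(\phi)$. The weight of the penalty does not change with $n$.

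## 3 Asymptotic Results

Probabilities now refer to included subjects, and a subscript 0 marks true values. Put $e_\beta=Y^*-X^\top\beta$, $e_0=e_{\beta_0}$ and $\Gamma=g_0^{(m+2)}$. The first four conditions concern identification.

**(A.1)** The set $\mathcal B$ is compact, $\beta_0$ is an interior point, and its first coordinate $\beta_{01}$ is nonzero. The function $g_0$ has $m+3$ continuous derivatives on $D$.

**(A.2)** The matrix $\mathrm{var}(X)$ is nonsingular. Given $Y^*<\tau$, the continuous coordinates in stratum $j$ have a density that is bounded away from zero and infinity on $\Omega_j=\mathcal X_1\times\mathcal D_j$ and vanishes elsewhere. Here $\mathcal X_1$ is a bounded open interval. The set $\mathcal D_j$ is bounded, open and convex, and its nonempty sections in the $y$ direction have lengths bounded away from zero.

Let $\Omega$ be the disjoint union of the $\Omega_j$, with Lebesgue measure on each.

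**(A.3)** (a) For each $\beta\in\mathcal B$, the values of $y-x^\top\beta$ on $\Omega$ form an interval, denoted by $(a,b)$ when $\beta=\beta_0$. (b) If there is more than one stratum, then either $\Gamma$ is constant on $(a,b)$, or its restriction to $(a,b)$ agrees with no nonzero translate of itself on any interval.

**(A.4)** In Setting I, $\mathrm{pr}(C\ge\tau\mid X,T)\ge\delta_0>0$ almost surely.

Let $\mu$ be the image of Lebesgue measure on $\Omega$ under $y-x^\top\beta_0$, and define $\|\phi\|=\|g\|_{L_2(\mu)}+\|\alpha\|_{L_2(\Omega)}$. Estimation requires two more conditions.

**(A.5)** We have $D_0\subset(a,b)$, $\phi_0\in\mathcal H$ and $p\ge m+4$. The number $\gamma=\max(1/p,\,k/r)$ satisfies
$$
\gamma<\frac12,\qquad 3\gamma<\frac{4p-6}{2p+k-1}.
$$

**(A.6)** Each $\phi\in\mathcal H$ has approximations $\phi_n\in\mathcal H_n$ with $\|\phi_n-\phi\|=O(n^{-1/2})$ and $J(\phi_n)=O(1)$.

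The error itself need not be bounded, and restricting $(X,T)$ to a bounded set preserves (2). Condition (A.3) is automatic without discrete covariates. Otherwise, part (a) asks the residual ranges of the strata to be linked by overlaps. Part (b) holds whenever the log density is analytic on $\mathbb R$ and $\Gamma$ has a finite or infinite limit at $+\infty$, since agreement with a translate would make $\Gamma$ periodic. This covers extreme value, logistic, $t$ and finite normal mixture errors.

An interval $D_0$ can be found without knowing $\beta_0$ by centering $X$ at an interior design point. The inequalities in (A.5) hold if $r>2k$ and $p$ is large enough. Condition (A.6) holds for splines of degree at least $\max(p,r)$ on equally spaced knots, with at least $n^{1/(2p)}$ knots for $g$ and $n^{1/(2r)}$ knots per coordinate for $\alpha$. Indeed, tensor-product quasi-interpolants give the required bounds (Schumaker, 2007) and preserve the form (3). No upper limit on the number of knots is needed.

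For $f\in L_2(\Omega)$, let $\|f\|_*$ be its $L_2(\Omega)$ distance from the functions of the form (3).

**Theorem 1.** *Suppose that (A.1)–(A.4) hold.*

*(i) If $g_0$ is not a polynomial of degree at most $m+2$ on $(a,b)$, there is a constant $c>0$ such that*
$$
\|g(e_\beta)-g_0(e_0)\|_*\ge c\,|\beta-\beta_0| \tag{6}
$$
*for every $\beta\in\mathcal B$ and every continuous $g$. In particular, $\beta_0$ is identified in $\mathcal B$.*

*(ii) If $g_0$ is such a polynomial, then every $\beta\in\mathcal B$ with $\beta_1\ne0$ is compatible with the distribution of the data.*

**Remark 1.** Theorem 1 needs no smoothness of the selection mechanism. Inequality (6) also shows that identification is stable when (2) holds only approximately. Suppose that the true mechanism and a competing one depart from (2) by factors $\exp(f_0)$ and $\exp(f)$, and that both explain the data. Their coefficients then differ by at most $(\|f_0\|_*+\|f\|_*)/c$. Some restriction on selection is unavoidable, because an unrestricted mechanism can absorb $g(y-x^\top\beta)$ entirely.

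The next theorem gives a rate for the whole parameter.

**Theorem 2.** *Suppose that (A.1)–(A.6) hold and that $g_0$ is not a polynomial of degree at most $m+2$ on $(a,b)$. Then, in either setting,*
$$
|\hat\beta_n-\beta_0|+\|\hat\phi_n-\phi_0\|=O_p(n^{-1/2+\gamma/4}\log n).
$$

To describe the efficient score, let $\chi=1(Y^*<\tau)$ and $U=(X,T,\min(Y^*,\tau))$. For a function $h$ of $U$, put $Sh=E(h\mid O)-E(h\mid V)$. For $u\in\mathbb R^d$ and $\psi=(\psi_g,\psi_\alpha)\in\mathcal H$, put
$$
\dot h[u,\psi]=\chi\{-u^\top X\,\dot g_0(e_0)+\psi_g(e_0)+\psi_\alpha(X_1,Y^*,Z)\}.
$$
The score in direction $(u,\psi)$ is $S\dot h[u,\psi]$. Let $l^*$ be the residual of $S\{-\chi X\dot g_0(e_0)\}$ after coordinatewise projection onto the $L_2$ closure of $\{S\dot h[0,\psi]:\psi\in\mathcal H\}$. Define $I(\beta_0)=E(l^*l^{*\top})$. The following is our main result.

**Theorem 3.** *Under the conditions of Theorem 2, $I(\beta_0)$ is nonsingular and*
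$$
n^{1/2}(\hat\beta_n-\beta_0)=I(\beta_0)^{-1}n^{-1/2}\sum_{i=1}^nl^*(O_i)+o_p(1)\to N\{0,I(\beta_0)^{-1}\}
$$
*in distribution. The estimator is regular and semiparametrically efficient for the sample $O_1,\dots,O_n$.*

The least favorable direction is not assumed to be smooth. This matters because $w$, the design density and the censoring distribution may be irregular.

Inference does not require computing $l^*$. Let $\mathrm{pl}_n(\beta)=\max_{\phi\in\mathcal H_n}M_n(\beta,\phi)$.

**Theorem 4.** *Under the conditions of Theorem 2, $2\{\mathrm{pl}_n(\hat\beta_n)-\mathrm{pl}_n(\beta_0)\}\to\chi^2_d$ in distribution. Moreover, for every $u\in\mathbb R^d$,*
$$
2\{\mathrm{pl}_n(\hat\beta_n)-\mathrm{pl}_n(\hat\beta_n+n^{-1/2}u)\}\to u^\top I(\beta_0)u
$$
*in probability.*

The proofs are in Appendix B. The key step is (6), which holds uniformly over all competing error densities and gives both global consistency and positive information. We also use a compactness argument familiar from additive models (Breiman and Friedman, 1985), and we follow the general approach to penalized and profile likelihood of Shen (1997) and Murphy and van der Vaart (2000).

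## 4 Discussion

Independent truncation is not needed for efficient root-$n$ inference in the accelerated failure time model. The event time depends on the covariates only through a shift, and this structure separates the regression from any mechanism of the form (2), except when the log error density is a low-degree polynomial. Refitting with increasing $m$ gives a sensitivity analysis over nested classes of mechanisms.

The gain has a price. Normal errors, which cause no difficulty under independent truncation, leave $\beta$ unidentified here. Our limits are pointwise, and precision can be poor for nearly normal errors or large $m$. Since $g$ is identified only up to a polynomial, population survival probabilities are not recovered. Our design and smoothness conditions are stronger than those of Matthews and Nan (2025), and we do not claim that (A.5) is minimal. As in their article, the theory concerns a global maximizer of a criterion that need not be concave. Finite-sample performance remains to be studied.

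## Appendix A: Likelihood Function

Let $f_X$ be the population density of $X$. By Bayes' rule, the density of $U$ among included subjects is proportional, on $\{y<\tau\}$, to
$$
f_X(x)\,v(x_1,z)\,w(y,z)\exp\Big\{g(y-x^\top\beta)+\sum_{j=1}^mx_1^j\omega_j(y,z)\Big\}. \tag{7}
$$

In Setting I, divide this density by the subdensity of $V$ on $\{\chi=0\}$, which is a function of $(x_1,z)$. For $t<y<\tau$ the ratio is $\exp(g+\alpha)$, with $\alpha$ of the form (3). Given $V$, the event time therefore has density $\exp(g+\alpha)/G_\theta(T)$ on $(T,\tau)$, and $\mathrm{pr}(Y^*\ge s\mid V)=G_\theta(s)/G_\theta(T)$ for $T\le s\le\tau$. Conditional independence of $C$ gives (4). In Setting II, normalizing (7) over $x_1$ gives (5).

Conversely, every law of $U$ that satisfies (A.2) and has the form (7), with $g$ continuous on $D$, arises from (1) and (2). After subtracting a constant, extend $g$ to the logarithm of a positive continuous density on $\mathbb R$. Give $X$ the same law in the population as in the sample. Take the selection mechanism to be a small constant times the ratio of the desired density of $U$ to the population density of $(X,\min(Y^*,\tau))$. By (A.2), the integral of this ratio over $t$ is bounded, so the mechanism is a valid probability. Thus (1) and (2) impose no further restriction on the data.

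The two likelihoods have a common form. Put $h_\theta=\chi\{g(e_\beta)+\alpha(X_1,Y^*,Z)\}$ and $\eta=h_\theta-h_{\theta_0}$. Then
$$
\ell_\theta-\ell_{\theta_0}=\log E(e^{\eta}\mid O)-\log E(e^{\eta}\mid V). \tag{8}
$$
In Setting II, set $C=\infty$ and $\delta_0=1$. In both settings, $U$ is fully observed on the event $\{C\ge\tau\}$, which has conditional probability at least $\delta_0$ given $U$.

## Appendix B: Proofs

Let $P$ be the true law, $P_n$ the empirical law and $\mathbb G_n=n^{1/2}(P_n-P)$. For random variables, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the norms of $L_2(P)$ and $L_\infty(P)$. Constants in $\lesssim$ do not depend on $n$ or on the varying parameters. Outer expectations are used where needed.

### B.1 Proof of Theorem 1

*Test functions.* On $L_2(\Omega)$, let $\Pi_y$ average over $y$ with $(x_1,z)$ fixed. Let $\Pi_x$ project onto polynomials of degree at most $m$ in $x_1$ with $(y,z)$ fixed. Each $z$-section of $\Omega$ is a rectangle, so these are commuting orthogonal projections.

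If $f\in L_2(\Omega)$ has the form (3), then $f(x_1,y,z)-f(x_1,y',z)$ is a polynomial of degree at most $m$ in $x_1$. Averaging over $y'$ gives $(1-\Pi_x)(1-\Pi_y)f=0$. Conversely, this identity implies the form (3). Hence, for all $f\in L_2(\Omega)$,
$$
\|f\|_*=\|(1-\Pi_x)(1-\Pi_y)f\|_{L_2(\Omega)} .
$$
If $\Psi$ is smooth with compact support in $\Omega$, then $\partial\Psi$ is orthogonal to the ranges of both projections. Therefore
$$
\Big|\int_\Omega f\,\partial\Psi\Big|\le\|\partial\Psi\|_{L_2(\Omega)}\,\|f\|_* . \tag{9}
$$

We use test functions $\Psi_\beta=\pi(x,t)\,\kappa(y-x^\top\beta)$, with $\pi$ and $\kappa$ smooth and compactly supported. Under the substitution $s=y-x^\top\beta$, the operator $\partial$ becomes $(\partial_{x_1}-\beta_1\partial_s)^{m+1}\partial_s$. Every term that differentiates $\pi$ integrates to zero. Thus, for locally integrable $g$,
$$
\int_\Omega g(y-x^\top\beta)\,\partial\Psi_\beta=(-\beta_1)^{m+1}\Big(\int\pi\Big)\int g\,\kappa^{(m+2)}, \tag{10}
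$$
where integrals over $x$ include summation over strata.

*Choice of points.* Assume the hypothesis of (i), so that $\Gamma$ is not constant on $(a,b)$. Call two points of $\Omega$ a $\beta$-pair if they share a value $s$ of $y-x^\top\beta$, and denote their covariates by $x$ and $x'$. We make two claims.

(a) There are $d$ $\beta_0$-pairs whose vectors $\dot\Gamma(s)(x-x')$ are linearly independent.

(b) For each $\beta^\circ\in\mathcal B\setminus\{\beta_0\}$, there is a $\beta^\circ$-pair at whose two points $\Gamma(y-x^\top\beta_0)$ takes different values.

Start at a point of $\Omega$ where $\dot\Gamma(y-x^\top\beta_0)\ne0$. Move the continuous covariates by a small vector $\xi$, and move $y$ by $\xi^\top\beta$. This produces a $\beta$-pair. For $\beta=\beta_0$, such pairs span all continuous directions in (a). For $\beta=\beta^\circ$, they prove (b) whenever $\beta^\circ$ and $\beta_0$ differ in the coefficient of a continuous covariate.

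If there are several strata, join two of them when their ranges of $y-x^\top\beta$ overlap. These ranges are open intervals, so the graph is connected by (A.3)(a). Since $\mathrm{var}(X)$ is nonsingular, the differences of the discrete covariates along its edges span all discrete directions. By (A.3)(b), $\Gamma$ is constant on no interval. For $\beta=\beta_0$, each overlap therefore contains a point with $\dot\Gamma\ne0$, which completes (a).

In the remaining case of (b), $x^\top(\beta^\circ-\beta_0)$ equals a constant $c_j$ on stratum $j$, and $c_j\ne c_{j'}$ along some edge of the graph for $\beta^\circ$. By (A.3)(b), $\Gamma(s+c_j)\ne\Gamma(s+c_{j'})$ for some $s$ in that overlap. This completes (b).

*Proof of (i).* Given a $\beta^\circ$-pair, let $\kappa$ be a smooth probability density concentrated near its common residual. Let $\pi$ be the difference of two smooth probability densities concentrated near its two values of $(x,t)$. If the supports are small and $\beta$ is near $\beta^\circ$, then $\Psi_\beta$ has compact support in $\Omega$ and $\partial\Psi_\beta$ is uniformly bounded.

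Since $\int\pi=0$, the integral (10) vanishes for every $g$. Integration by parts gives $\int_\Omega g_0(y-x^\top\beta_0)\,\partial\Psi_\beta=-\beta_{01}^{m+1}F(\beta)$, where
$$
F(\beta)=\iint\Gamma\{s+x^\top(\beta-\beta_0)\}\,\kappa(s)\,\pi(x,t)\,ds\,d(x,t).
$$
By (9),
$$
|F(\beta)|\lesssim\|g(e_\beta)-g_0(e_0)\|_*
$$
for all $g$ and all $\beta$ near $\beta^\circ$.

If $\beta^\circ\neq\beta_0$, claim (b) makes $F(\beta^\circ)\ne0$ once the supports are small enough. The right side is then bounded away from zero in a neighborhood of $\beta^\circ$. If $\beta^\circ=\beta_0$, then $F(\beta_0)=0$, and $\nabla F(\beta_0)$ tends to $\dot\Gamma(s)(x-x')$ as the supports shrink. Claim (a) thus provides $F_1,\dots,F_d$ with $\max_j|F_j(\beta)|\gtrsim|\beta-\beta_0|$ near $\beta_0$. Compactness of $\mathcal B$ gives (6).

The law of $O$ determines that of $U$. In Setting I this follows from (A.4) and the conditional product-limit formula. If $(\beta,g)$ and some mechanism (2) produce the same law, then by (7) the difference $g(e_\beta)-g_0(e_0)$ has the form (3). Inequality (6) forces $\beta=\beta_0$.

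*Proof of (ii).* Let $c_0$ be the coefficient of $s^{m+2}$ in $g_0$, and put $g(s)=c_0(\beta_{01}/\beta_1)^{m+1}s^{m+2}$. The polynomial $g(y-x^\top\beta)-g_0(y-x^\top\beta_0)$ is annihilated by $\partial$, so it has the form (3). The true law therefore has the form (7) with $(\beta,g)$, and the converse in Appendix A applies. ∎

### B.2 Four lemmas

From now on, assume the conditions of Theorem 2. Write $u=\beta-\beta_0$ and $\psi=\phi-\phi_0$.

**Lemma 1.** *For all $u\in\mathbb R^d$ and $\psi\in\mathcal H$, $\|S\dot h[u,\psi]\|\asymp|u|+\|\psi\|$.*

*Proof.* The upper bound is immediate. Since $E(h\mid O)=h$ on $\{C\ge\tau\}$,
$$
\|Sh\|^2\ge\delta_0\,E\,\mathrm{var}(h\mid V). \tag{11}
$$
On $\Omega$, a function of $V$ has the form (3). Hence (11) and (A.2) give
$$
\|S(\chi f)\|\gtrsim\|f\|_*,\qquad f\in L_2(\Omega). \tag{12}
$$
Apply (6) to $(\beta_0+\varepsilon u,\,g_0+\varepsilon\psi_g)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Together with (12), this gives $|u|\lesssim\|S\dot h[u,\psi]\|$. By the triangle inequality, $\|\psi_g(e_0)\|_*$ obeys the same bound.

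Next consider the maps $f\mapsto\Pi_xf(e_0)$ and $f\mapsto\Pi_yf(e_0)$ from $L_2(\mu)$ to $L_2(\Omega)$. Each has the form $\int K(\cdot,s)f(s)\,ds$. Under the uniform law on $\Omega$, $|K|$ is at most a constant times the conditional density of $e_0$, given $(y,z)$ for the first map and $(x_1,z)$ for the second. These conditional densities are bounded, because $\beta_{01}\ne0$ and the $y$-sections have lengths bounded below. If $\dot\mu$ is the density of $\mu$, it follows that $|K|\lesssim1$ and $\int_\Omega|K(\cdot,s)|\lesssim\dot\mu(s)$. Therefore
$$
\int_a^b\int_\Omega \frac{K(\cdot,s)^2}{\dot\mu(s)}\,ds\lesssim b-a ,
$$
and both maps are Hilbert–Schmidt.

The operator $f\mapsto(1-\Pi_x)(1-\Pi_y)f(e_0)$ is thus an isometry plus a compact operator. It is consequently bounded below on the orthogonal complement of its kernel. If $f$ is in the kernel, (9) and (10) show that its distributional derivative of order $m+2$ vanishes near every point of $(a,b)$. Hence $f$ is a polynomial of degree at most $m+1$. So there is such a polynomial $q$ with
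$$
\|\psi_g-q\|_{L_2(\mu)}\lesssim\|\psi_g(e_0)\|_* .
$$
The density $\dot\mu$ is bounded below on $D_0$, and $\psi_g$ is orthogonal to $q$ in $L_2(D_0)$. Thus
$$
\|q\|_{L_2(\mu)}\lesssim\|q\|_{L_2(D_0)}\le\|\psi_g-q\|_{L_2(D_0)}\lesssim\|\psi_g-q\|_{L_2(\mu)} .
$$
It follows that $\|\psi_g\|_{L_2(\mu)}\lesssim\|S\dot h[u,\psi]\|$. By the triangle inequality, $\|S(\chi\psi_\alpha)\|$ obeys the same bound.

Finally, $\mathrm{var}(\chi\psi_\alpha\mid V)\gtrsim E(\chi\psi_\alpha^2\mid V)$. In Setting I this follows from Cauchy–Schwarz, because $\mathrm{pr}(\chi=0\mid V)=1/G_{\theta_0}(T)$ is bounded below. In Setting II it holds because $\int\psi_\alpha\,dx_1=0$ and the conditional density of $X_1$ is bounded above and below. Now (11) bounds $\|\psi_\alpha\|_{L_2(\Omega)}$. ∎

Define
$$
N_n(u,\psi)=n^{1/2}(|u|+\|\psi\|)+J(\psi),\qquad A_n=n^{\gamma/4}\log n,\qquad \sigma=\min\Big(\frac{p-3/2}{2p+k-1},\ \frac12-\frac{k}{4r}\Big).
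$$
Condition (A.5) gives $3\gamma/4<\sigma$, so
$$
A_n^3\,n^{-\sigma}\to0. \tag{13}
$$
Put $\delta_n=n^{-1/(2p+k-1)}$ and $D_n=[a-\delta_n,b+\delta_n]$. If $N_n(u,\psi)\lesssim A_n^3$, then $|u|=o(n^{-1/8})=o(\delta_n)$. In that case $e_\beta\in D_n$ on $\{\chi=1\}$ for large $n$.

**Lemma 2.** *For large $n$,*
$$
|u|+\sup_{D_n}(|\psi_g|+|\dot\psi_g|)+\sup_\Omega|\psi_\alpha|\lesssim n^{-\sigma}N_n(u,\psi).
$$

*Proof.* Every interval $L\subset(a,b)$ has $\mu(L)\gtrsim|L|^k$. To see this, take a point of some $\Omega_j$ whose residual is the midpoint of $L$, and contract $\Omega_j$ toward it by a factor proportional to $|L|$.

Take $|L|=\delta_n$, and let $L'$ be the concentric interval of triple length. The Taylor polynomial $q$ of $\psi_g$ of degree $p-1$ at the midpoint satisfies
$$
|\psi_g-q|+\delta_n|\dot\psi_g-\dot q|\lesssim\delta_n^{p-1/2}J(\psi)\quad\text{on }L'.
$$
Divide $L$ into $2p$ equal parts. Each contains a point where $|\psi_g|\lesssim\delta_n^{-k/2}\|\psi\|$. Lagrange interpolation at the $p$ points from alternate parts bounds $q$ and $\delta_n\dot q$ on $L'$. Hence, on $L'$,
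$$
|\psi_g|+\delta_n|\dot\psi_g|\lesssim\delta_n^{-k/2}\|\psi\|+\delta_n^{p-1/2}J(\psi)\le\delta_n^{p-1/2}N_n(u,\psi).
$$
The closures of the intervals $L'$ cover $D_n$, which proves the bound for $\psi_g$.

On a bounded convex domain in $\mathbb R^k$ with $r>k/2$, we have $\sup|f|\lesssim\|f\|_{L_2}^{1-k/(2r)}\|f\|_{H^r}^{k/(2r)}$ (Adams and Fournier, 2003, Theorem 5.8). This gives the bound for $\psi_\alpha$. The bound for $u$ holds because $\sigma<1/2$. ∎

We use three published bounds. The first is due to Birman and Solomjak (1967). The other two are Lemma 3.4.2 and Theorem 3.4.4 of van der Vaart and Wellner (1996).

**(E)** The unit ball of $H^s$ on a box in $\mathbb R^j$, with $s>j/2$, has uniform metric entropy $O(\varepsilon^{-j/s})$.

**(M1)** Suppose that $\|f\|<\delta$ and $\|f\|_\infty\le B$ for all $f\in\mathcal F$. Let $\mathcal J=\int_0^\delta\{1+\log N_{[\,]}(\varepsilon,\mathcal F,L_2(P))\}^{1/2}d\varepsilon$. Then
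$$
n^{1/2}E\sup_{\mathcal F}|\mathbb G_nf|\lesssim n^{1/2}\mathcal J+B\mathcal J^2/\delta^2 .
$$

**(M2)** The same bound holds with $B=1$ for the functions $\log\{(f+f_0)/(2f_0)\}$, where $f$ ranges over a class of densities within Hellinger distance $\delta$ of the true density $f_0$. Here $\mathcal J$ is computed from Hellinger brackets for that class.

**Lemma 3.** *There is a constant $K_0$ such that, with probability tending to one, every $\theta\in\mathcal B\times\mathcal H$ with $M_n(\theta)\ge M_n(\theta_0)-\log n$ satisfies $N_n(u,\psi)\le K_0A_n$.*

*Proof.* Let $\Lambda_\theta=\exp(\ell_\theta-\ell_{\theta_0})$, let $H(\theta)=\|\Lambda_\theta^{1/2}-1\|$ be the Hellinger distance, and put $\bar\ell_\theta=\log\{(1+\Lambda_\theta)/2\}$. Concavity gives $\ell_\theta-\ell_{\theta_0}\le2\bar\ell_\theta$. The comparison of Kullback–Leibler and Hellinger distances gives $P\bar\ell_\theta\le-H(\theta)^2/16$. Every $\theta$ in the statement therefore satisfies
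$$
R(\theta)^2:=nH(\theta)^2+J(\phi)^2\lesssim n^{1/2}|\mathbb G_n\bar\ell_\theta|+\log n. \tag{14}
$$

By (8), $|\ell_\theta-\ell_{\theta'}|\le2\|h_\theta-h_{\theta'}\|_\infty$. For $R\ge A_n$, (E) then shows that the densities with $J(\phi)\le R$ have Hellinger bracketing entropy $\lesssim(R/\varepsilon)^\gamma$ for $\varepsilon\le2$. Applying (M2) with $\delta=\min(Rn^{-1/2},2)$ gives
$$
n^{1/2}E\sup_{R(\theta)\le R}|\mathbb G_n\bar\ell_\theta|\lesssim Rn^{\gamma/4}+(R/\delta)^\gamma\lesssim Rn^{\gamma/4}.
$$
By Markov's inequality, the probability that (14) holds somewhere in the shell $R/2<R(\theta)\le R$ is $O(n^{\gamma/4}/R)$. Sum over $R=2^jA_n$, $j\ge1$. With probability $1-O(1/\log n)$, all the parameters in question have $R(\theta)\le A_n$.

The rest of the proof is deterministic. On $\{C\ge\tau\}$ we have $\Lambda_\theta=\exp(\bar\eta)$, where $\bar\eta=\eta-\log E(e^\eta\mid V)$ and $|\bar\eta|\le2\|\eta\|_\infty$. Since $|e^{s/2}-1|\ge|s|/(2+|s|)$,
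$$
\|S\eta\|=\|S\bar\eta\|\le\|\bar\eta\|\lesssim(1+\|\eta\|_\infty)H(\theta).
$$
By (12) and (6), $|u|\lesssim\|S\eta\|$. Also, $\eta=\dot h[0,\psi]+\chi\{g(e_\beta)-g(e_0)\}$. Let $B_g$ be the supremum of $|\dot g|$ over the segments joining $e_0$ to $e_\beta$ on $\Omega$. Lemma 1 gives
$$
|u|+\|\psi\|\lesssim(1+B_g)(1+\|\eta\|_\infty)A_nn^{-1/2}. \tag{15}
$$
By Sobolev embedding, both factors in parentheses are $O(A_n)$. Hence $N_n(u,\psi)\lesssim A_n^3$. Lemma 2 and (13) now show that both factors are in fact bounded. A second use of (15) proves the lemma. ∎

Let $\langle\cdot,\cdot\rangle$ be the inner product associated with $J$, and define
$$
Q_n(u,\psi)=nP_nS\dot h[u,\psi]-\frac n2\|S\dot h[u,\psi]\|^2-\langle\phi_0,\psi\rangle-\frac12J(\psi)^2 .
$$

**Lemma 4.** *For every fixed $K$, $M_n(\theta)-M_n(\theta_0)=Q_n(u,\psi)+o_p(1)$ uniformly on $\{N_n(u,\psi)\le KA_n\}$.*

*Proof.* Put $\zeta=A_nn^{-\sigma}$, so that $A_n^2\zeta\to0$ by (13). On the stated set, the left side of Lemma 2 is $O(\zeta)$. Write $\eta=\dot h[u,\psi]+\rho$, where
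$$
\rho=\chi\{g(e_0-X^\top u)-g(e_0)+X^\top u\,\dot g_0(e_0)\}.
$$
The function $\rho$ vanishes at $u=0$, and its gradient in $u$ is $-\chi X\{\dot g(e_\beta)-\dot g_0(e_0)\}=O(\zeta)$. Hence
$$
\|\rho\|_\infty\lesssim\zeta A_nn^{-1/2},\qquad\|\eta\|_\infty\lesssim\zeta,\qquad\|\eta\|\lesssim A_nn^{-1/2}.
$$

Let $\Phi(\eta)$ be the right side of (8) minus $S\eta$. Expanding the two conditional cumulant generating functions gives
$$
\Phi(\eta)=\tfrac12\{\mathrm{var}(\eta\mid O)-\mathrm{var}(\eta\mid V)\}+O\big[\zeta\{E(\eta^2\mid O)+E(\eta^2\mid V)\}\big].
$$
Differentiating (8) also gives $|\Phi(\eta)-\Phi(\eta')|\lesssim\zeta\|\eta-\eta'\|_\infty$.

The remainder $f_\theta=\ell_\theta-\ell_{\theta_0}-S\dot h[u,\psi]$ equals $S\rho+\Phi(\eta)$. We have $PS\rho=0$ and $E\{\mathrm{var}(\eta\mid V)-\mathrm{var}(\eta\mid O)\}=\|S\eta\|^2$. Therefore
$$
nPf_\theta=-\frac n2\|S\eta\|^2+O(A_n^2\zeta)=-\frac n2\|S\dot h[u,\psi]\|^2+o(1).
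$$

It remains to show that $n^{1/2}\sup|\mathbb G_nf_\theta|=o_p(1)$. The bounds above give $\|f_\theta\|_\infty\lesssim\zeta^2$ and $\|f_\theta\|<\delta$, where $\delta$ is a constant multiple of $\zeta A_nn^{-1/2}$. They also give
$$
|f_\theta-f_{\theta'}|\lesssim\zeta\big(|u-u'|+\sup|g-g'|+\sup|\alpha-\alpha'|\big)+A_nn^{-1/2}\sup|\dot g-\dot g'| ,
$$
where primes mark a second parameter value. The functions range over Sobolev balls of radius $O(A_n)$. By (E), for $0<\varepsilon\le1$, the uniform entropy of $\{f_\theta\}$ at radius $\varepsilon\delta$ is at most a constant times
$$
(n^{1/2}/\varepsilon)^{\gamma}+(n^\sigma/\varepsilon)^{1/(p-1)}\lesssim n^{\gamma/2}\varepsilon^{-1/2}.
$$
Here we used $\sigma/(p-1)<1/(2p)\le\gamma/2$. Thus $\mathcal J\lesssim\delta n^{\gamma/4}$, and (M1) yields
$$
n^{1/2}E\sup|\mathbb G_nf_\theta|\lesssim\zeta A_nn^{\gamma/4}+\zeta^2n^{\gamma/2}\to0 .
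$$
The expansion of the penalty is exact. ∎

### B.3 Proof of Theorem 2

Let $\phi_{0n}$ be the approximation of $\phi_0$ in (A.6). For any sequence $\tilde\beta=\beta_0+O_p(n^{-1/2})$, Lemma 4 and Chebyshev's inequality give $M_n(\tilde\beta,\phi_{0n})-M_n(\theta_0)=O_p(1)$. Lemma 3 therefore applies to the maximizer of $M_n(\tilde\beta,\cdot)$ over $\mathcal H_n$. Taking $\tilde\beta=\beta_0$ shows that it also applies to $(\hat\beta_n,\hat\phi_n)$. Both maximizers thus satisfy $N_n\le K_0A_n$ with probability tending to one, which proves the theorem. ∎

### B.4 Proofs of Theorems 3 and 4

By Lemma 1, $u^\top I(\beta_0)u=\inf_{\psi\in\mathcal H}\|S\dot h[u,\psi]\|^2\gtrsim|u|^2$. Hence $I(\beta_0)$ is nonsingular.

*An approximate least favorable direction.* Let $u_j$ be the $j$th unit vector. Let $\psi_{nj}$ minimize
$$
\|S\dot h[u_j,\psi]\|^2+n^{-1}J(\psi)^2
$$
over $\mathcal H_n$, and put $q_{nj}=S\dot h[u_j,\psi_{nj}]$. These functions do not depend on the sample. The minimum equals
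$$
\|l_j^*\|^2+\|q_{nj}-l_j^*\|^2+n^{-1}J(\psi_{nj})^2 .
$$
By (A.6), its upper limit is at most $\|S\dot h[u_j,\psi]\|^2$ for each $\psi\in\mathcal H$, and hence at most $\|l_j^*\|^2$. Consequently,
$$
\|q_{nj}-l_j^*\|\to0,\qquad J(\psi_{nj})=o(n^{1/2}). \tag{16}
$$
Collect these functions into vectors $q_n$ and $\psi_n$. The normal equations say that the linear map
$$
L_n(\psi)=nP(q_nS\dot h[0,\psi])+\langle\psi_n,\psi\rangle
$$
vanishes on $\mathcal H_n$. It is therefore constant on $\mathcal H_n-\phi_0$. Since $l^*$ is orthogonal to every nuisance score, that constant is
$$
b_n=nP\{(q_n-l^*)S\dot h[0,\phi_{0n}-\phi_0]\}+\langle\psi_n,\phi_{0n}-\phi_0\rangle .
$$
By (16) and (A.6), $b_n=o(n^{1/2})$.

For $\psi'\in\mathcal H_n-\phi_0$, direct expansion gives
$$
Q_n(u,\,u^\top\psi_n+\psi')=Q_n(0,\psi')+u^\top W_n-\frac n2u^\top I_nu, \tag{17}
$$
where
$$
W_n=nP_nq_n-\langle\psi_n,\phi_0\rangle-b_n,\qquad I_n=P(q_nq_n^\top)+n^{-1}\big(\langle\psi_{nj},\psi_{nj'}\rangle\big)_{j,j'} .
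$$
The functions $q_n$ and $l^*$ have mean zero. By (16), $W_n=nP_nl^*+o_p(n^{1/2})$ and $I_n\to I(\beta_0)$.

*The profile expansion.* Let $\tilde\beta=\beta_0+\tilde u$ be either $\hat\beta_n$ or any sequence with $\tilde u=O_p(n^{-1/2})$. Let $\phi_0+\tilde\psi$ maximize $M_n(\tilde\beta,\cdot)$ over $\mathcal H_n$. By Section B.3, $N_n(\tilde u,\tilde\psi)\le K_0A_n$ with probability tending to one.

On $\mathcal H_n-\phi_0$, the function $Q_n(\tilde u,\cdot)$ equals its maximum minus half the squared distance to its maximizer, in the norm $\{n\|S\dot h[0,\psi]\|^2+J(\psi)^2\}^{1/2}$. By Lemma 1, this norm is equivalent to $N_n(0,\psi)$, uniformly in $n$.

Let $d_n$ be the distance from $\tilde\psi$ to that maximizer, and move toward it by $\min(d_n,1)$. The new point has $N_n\le2K_0A_n$ with probability tending to one. The move increases $Q_n$ by at least $\min(d_n,1)^2/2$, but it cannot increase $M_n$. Lemma 4 thus forces $d_n=o_p(1)$, so
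$$
\mathrm{pl}_n(\tilde\beta)-M_n(\theta_0)=\max_{\psi\in\mathcal H_n-\phi_0}Q_n(\tilde u,\psi)+o_p(1).
$$
Subtracting the same identity at $\beta_0$ and using (17), we obtain
$$
\mathrm{pl}_n(\tilde\beta)-\mathrm{pl}_n(\beta_0)=\tilde u^\top W_n-\frac n2\tilde u^\top I_n\tilde u+o_p(1). \tag{18}
$$

Put $u_n^*=(nI_n)^{-1}W_n=O_p(n^{-1/2})$. Since $\mathrm{pl}_n(\hat\beta_n)\ge\mathrm{pl}_n(\beta_0+u_n^*)$, expansion (18) gives
$$
n(\hat\beta_n-\beta_0-u_n^*)^\top I_n(\hat\beta_n-\beta_0-u_n^*)=o_p(1).
$$
This is the linear representation in Theorem 3, and asymptotic normality follows from the central limit theorem. Both assertions of Theorem 4 follow by evaluating (18) at $\hat\beta_n$ and at $\hat\beta_n+n^{-1/2}u$.

*Efficiency.* Along $(\beta_0+\varepsilon u,\phi_0+\varepsilon\psi)$, the function $h_\theta$ is differentiable in the uniform norm with derivative $\dot h[u,\psi]$. By (8), this path is differentiable in quadratic mean with score $S\dot h[u,\psi]$. By Appendix A, it lies in the model.

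The only other parameter is the law of $(V,C)$, whose scores have the form $E\{f(V,C)\mid O\}$. These are orthogonal to every $Sh$, because $E(Sh\mid V,C)=0$. Thus $l^*$ is the efficient score and $I(\beta_0)^{-1}l^*$ is the efficient influence function. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎
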